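\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{EC.\arabic{lemma}}
\newcommand{\E}{\mathbb E}
\newcommand{\est}{\varepsilon_{\rm est}}
\newcommand{\rate}{\varrho_{\rm gl}}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\softmax}{softmax}

\title{A Short Proof of Last-Iterate Convergence for\\
Online Resource Allocation Against an Adaptive Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Li, Chen, and Song (2026) analyze an actor--lazy critic method for
allocating resources over $H$ periods against an adaptive adversary. Their main
theorem says that, from any initialization, the last iterate approaches the
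regularized equilibrium at a linear rate until it meets a floor set by
estimation error. We give a shorter, self-contained proof. It consists of one
identity for the critic, Hoeffding's lemma applied after truncation, and one
induction over epochs. It needs no preliminary bound on the values, the
equilibrium, or the iterates, and no nonlinear comparison system. We recover the
same rate, error floor, and gap bounds. The instance-dependent prefactor drops
to $9^H$, and the estimation error may be eight times as large.
\end{abstract}

\section{Introduction}
A firm that sells from limited stock changes the conditions under which its
later customers arrive. \citet{wang2026} model this feedback by an adversary who
sees the remaining resources and picks the next request type. They train the
firm and the adversary together by entropy-regularized natural policy steps,
with a single critic serving all the steps of an epoch. Their Theorem~1
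guarantees global linear convergence of the current policy pair, up to an error
floor, when both the critic and the steps are inexact.

The original proof bounds the error passed to a decision by the squared errors
at later decisions. Squares are useful near the equilibrium, where they keep the
floor independent of the horizon. Far from it they grow too fast, and much of
the proof is spent containing them. The argument first bounds the value
functions, the best responses, and the iterates. It then builds a nonlinear
sequence of comparison levels and linearizes the excess over those levels inside
the bounded region.

We show that these steps can be left out. The squares come from a bound on a KL
divergence, and that bound need only be applied to the part of the error below
the floor. The part above the floor costs at most its own size. This paper makes
two contributions.

\medskip\noindent\textbf{A direct proof.}
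We split each logit error into a floor $v$ and a transient $u$ \emph{before}
estimating the divergence, which is then at most $v^2/8+u$
(Lemma~\ref{lem:kl}). This estimate is linear in the transient, with slope one,
on the whole parameter space. Together with one formula that covers both players
(Lemma~\ref{lem:critic}), it lets us verify the final bound by substituting it
into the update. Hoeffding's lemma is the only outside result used.

\medskip\noindent\textbf{Sharper constants.}
Since the size of a bounded region never enters, the prefactor depends on the
horizon alone, and the accuracy requirement relaxes from $\alpha/(16H)$ to
$\alpha/(2H)$ at temperature $\alpha$ (Theorem~\ref{thm:main}). The original
statement is a special case (Corollary~\ref{cor:original}). A separate example
shows that, at the stated rate, such a prefactor must be exponential in $H$
(Proposition~\ref{prop:lower}).

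\subsection{Literature}
\noindent\textbf{Regularized policy optimization in games.}
The closest work is \citet{wang2026}, whose proof is the only earlier one we
know. We keep four of its ideas: ordering the decisions backward, telescoping
against the equilibrium value, weighting the decisions geometrically, and
reading the gap bounds from the signs of the KL terms. Our changes are the
truncation, the common treatment of the two players, and the resulting
induction. Among related results, \citet{cen2022} prove linear convergence with
an error floor for regularized natural policy gradient in discounted MDPs.
\citet{cen2023} and \citet{ma2026} analyze optimistic updates in games with
simultaneous moves. \citet{ota2026} prove convergence of a similar regularized
update in finite-length games by backward induction.

\medskip\noindent\textbf{Soft dynamic programming.}
The soft Bellman recursion for turn-based games appears in \citet{grill2019}.
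Expressing rewards through optimal log-probabilities is the path consistency of
\citet{nachum2017}, and can be viewed as potential-based shaping
\citep{ng1999}. Summing that relation gives the soft suboptimality lemma of
\citet[Lemma~26]{mei2020} and its two-player form in \citet{wang2026}.
Lemma~\ref{lem:critic} carries out the same calculation for the update
direction. The span seminorm, in which we measure errors, is a standard tool of
dynamic programming \citep{puterman1994}.

\medskip\noindent\textbf{Divergence bounds for softmax distributions.}
The divergence between two softmax distributions has a known quadratic bound in
the logit difference \citep[Lemma~27]{mei2020} and a known linear one
\citep[e.g.,][Lemma~17]{wen2026}. \citet[Theorem~3.1]{conangla2026} uses the
minimum of the two in the Euclidean norm. Lemma~\ref{lem:kl} is an elementary
additive combination of these bounds. Our contribution lies in how it is used.

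\section{Model Formulation}
We use the model of \citet{wang2026}. The initial resource state $s_1$ has an
arbitrary law $\rho$. In period $h=1,\ldots,H$, the adversary sees $s_h$ and
picks a request type $b_h\in\mathcal B_h(s_h)$. Knowing both, the firm picks
$a_h\in\mathcal A_h(s_h,b_h)$. With $X_h=(s_h,a_h,b_h)$, the revenue has mean
$r_h(X_h)$ and absolute value at most $R_{\max}$, and the next state has law
$P_h(\cdot\mid X_h)$. The state and choice sets are finite and nonempty, and
$A_{\max}$ and $B_{\max}$ are the largest numbers of actions and types. In each
period we discard the states that no policy pair can reach.

A \emph{decision} $x$ is either a pair $(h,s)$, where the adversary moves, or a
triple $(h,s,b)$, where the firm moves. Its \emph{level} is the number of moves
that come after it:
\[
2(H-h)+1\quad\text{for }(h,s),\qquad 2(H-h)\quad\text{for }(h,s,b).
\]
A path therefore meets one decision $x_n$ at each level $n=2H-1,\ldots,0$, and
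we write $c_n$ for the choice made there. The firm owns the even levels.

\section{Convergence of Actor--Lazy Critic Learning}
\subsection{Regularization and equilibrium gaps}
Each decision $x$ has a finite logit vector $z_x$, indexed by its choices and
\emph{centered} to have sum zero. The choice at $x$ is drawn from
$\pi^z_x=\softmax(z_x)$. We write $z=(\theta,\phi)$ for the allocation and
request logits, $\mu_{\theta,h}(a\mid s,b)$ and $\nu_{\phi,h}(b\mid s)$ for the
two policies, and $\E_z$ for expectation over their paths. Every decision is
visited with positive probability under every $z$. For $\alpha>0$, the
regularized reward, critic, and return are
\begin{gather*}
\widetilde r^{\,z}_h=r_h-\alpha\log\mu_{\theta,h}+\alpha\log\nu_{\phi,h},\\
Q^z_h(X_h)=\E_z\Big[\sum_{\ell=h}^H\widetilde r^{\,z}_\ell(X_\ell)\Bigm|X_h\Big],
\qquad J_\alpha(z)=\E_z[Q^z_1(X_1)].
\end{gather*}
The firm maximizes $J_\alpha$ and the adversary minimizes it.
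Lemma~\ref{lem:critic} shows that there is exactly one saddle point
$z^\star=(\theta^\star,\phi^\star)$. With $V^\star_\alpha=J_\alpha(z^\star)$,
the allocation and response gaps are
\[
\Delta_A(\theta)=V^\star_\alpha-\inf_{\phi'}J_\alpha(\theta,\phi'),\qquad
\Delta_R(\theta,\phi)=J_\alpha(\theta,\phi)-\inf_{\phi'}J_\alpha(\theta,\phi').
\]

\subsection{Natural policy updates with a frozen critic}
Epoch $t$ starts from $z_t=(\theta_t,\phi_{t,0})$ and fits an estimate
$\widehat Q_t$ of $Q^{z_t}$. Let $\Pi$ subtract from a vector the mean of its
entries. The ideal directions at the two kinds of decision are
\begin{equation}\label{eq:directions}
G^\theta_t(h,s,b)=\Pi\big(\widehat Q_{t,h}(s,a,b)\big)_a,\qquad
G^\phi_t(h,s)=\Pi\Big(\sum_a\mu_{\theta_t,h}(a\mid s,b)\,
\widehat Q_{t,h}(s,a,b)\Big)_b.
\end{equation}
\citet{wang2026} define the same directions through advantages, whose baselines
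$\Pi$ erases. Using centered estimates of \eqref{eq:directions}, their algorithm
sets
\begin{equation}\label{eq:algorithm}
\phi_{t,k+1}=\phi_{t,k}-\eta\widehat G^\phi_{t,k}\quad(0\le k<K),\qquad
\theta_{t+1}=\theta_t+\lambda\widehat G^\theta_t,\qquad
\phi_{t+1,0}=\phi_{t,K}.
\end{equation}
They obtain the estimates by regression and sampled Fisher systems. The theorem
depends only on how accurate the estimates are.

\begin{theorem}[Global last-iterate convergence]\label{thm:main}
Let $\alpha>0$, $K\ge1$, $0<\alpha\lambda\le1$, and $0<\alpha K\eta\le1$. Run
\eqref{eq:algorithm} from any finite centered $z_0$ for $T$ epochs, where
$1\le T\le\infty$. Suppose that, on an event of probability at least $1-\delta$,
\[
\|\widehat Q_t-Q^{z_t}\|_\infty\le\varepsilon_Q,\qquad
\|\widehat G^\theta_t-G^\theta_t\|_\infty\le\varepsilon_{\rm act},\qquad
\|\widehat G^\phi_{t,k}-G^\phi_t\|_\infty\le\varepsilon_{\rm act}
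\]
for all $t<T$ and $k<K$, where
$\est:=\varepsilon_Q+\varepsilon_{\rm act}\le\alpha/(2H)$. Write
$E_t=\|z_t-z^\star\|_\infty$ and
$\rate=1-\frac\alpha2\min\{\lambda,K\eta\}$. Then, on that event, every integer
$0\le t\le T$ satisfies
\begin{gather}
E_t\le 9^H\rate^{\,t}E_0+\frac{4\est}{\alpha},\label{eq:main}\\
\Delta_A(\theta_t)\le\frac{\alpha H}{2}E_t^2,\qquad
\Delta_R(z_t)\le\alpha HE_t^2.\label{eq:gaps}
\end{gather}
All logits, including the inner iterates $\phi_{t,k}$, are bounded independently
of $T$. If $T=\infty$, then $\limsup_tE_t\le4\est/\alpha$.
\end{theorem}

Theorem~1 of \citet{wang2026} is this statement with the stronger hypothesis
$\est\le\alpha/(16H)$ and with $9^H$ replaced by $C_0=(1+8B_0)^{2H-1}$, where
\[
B_0=\max\Big\{\|z_0\|_\infty,\
\frac{2H}{\alpha}\big(R_{\max}+\alpha\log\max\{A_{\max},B_{\max}\}\big)
+\frac{2\est}{\alpha}\Big\}.
\]

\begin{corollary}[The original guarantee]\label{cor:original}
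Theorem~\ref{thm:main} holds with $C_0$ in place of $9^H$.
\end{corollary}

Both results are proved in Appendix~\ref{app:proof}.

\paragraph{Why one induction suffices.}
Put $\beta=\est/\alpha$. We show that the error at level $n$ is at most
$4\beta+3^nu_t$, where $u_t$ decays geometrically. By the truncated KL bound,
each level $m<n$ disturbs level $n$ by at most $2\beta^2+3^mu_t$. The first
terms add up to at most $2\beta$, and estimation contributes another $2\beta$,
which reproduces the floor. The second terms add up to at most half of $3^nu_t$,
which gives the rate. Table~\ref{tab:compare} lists the steps that this
calculation replaces.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs.}\label{tab:compare}
\begin{tabularx}{\textwidth}{@{}Xl@{}}
\toprule
\citet{wang2026} & This paper\\
\midrule
Best responses to a fixed opponent, their KL identities, and their logit bound
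& Not needed\\
Bounds on the value functions and an invariant box for the iterates
& Not needed\\
Saddle KL identity, continuation-error bound, and a separate identity for the
request target & Lemma~\ref{lem:critic}\\
Quadratic KL bound & Lemma~\ref{lem:kl}\\
Quadratic system of $2H$ inequalities, comparison levels, excess recursion, and
weighted contraction & One induction\\
Gap bounds from the signs of the KL terms & Same argument\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Why the prefactor is exponential.}
Rewards and initialization affect \eqref{eq:main} only through $E_0$. The
exponential dependence on $H$ remains because an error can travel backward one
period per epoch with little loss. The next result makes this precise. It plays
no part in the proof of Theorem~\ref{thm:main}.

\begin{proposition}[Dependence on the horizon]\label{prop:lower}
Let $H\ge2$. If Theorem~\ref{thm:main} holds for every instance of horizon $H$
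with a number $C(H)$ in place of $9^H$, then $C(H)\ge2^H/(H+1)$.
\end{proposition}

\section{Conclusion}
Truncating the logit error at its floor reduces the convergence theorem of
\citet{wang2026} to a direct induction and improves its constants. Boundedness
of the iterates comes out as a consequence. Their explicit logit box is still
useful for choosing batch sizes that achieve the assumed accuracy, a separate
question that we have not revisited.

\begin{thebibliography}{99}\small
\bibitem[Cen et~al.(2022)]{cen2022}
Cen S, Cheng C, Chen Y, Wei Y, Chi Y (2022) Fast global convergence of natural
policy gradient methods with entropy regularization. \emph{Operations Research}
70(4):2563--2578.
\bibitem[Cen et~al.(2023)]{cen2023}
Cen S, Chi Y, Du SS, Xiao L (2023) Faster last-iterate convergence of policy
optimization in zero-sum Markov games. \emph{International Conference on
Learning Representations}.
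\bibitem[Conangla Planes(2026)]{conangla2026}
Conangla Planes G (2026) How much rank does LoRA need? Rank--error bounds for
Transformer attention. arXiv:2608.26052.
\bibitem[Grill et~al.(2019)]{grill2019}
Grill JB, Darwiche Domingues O, M\'enard P, Munos R, Valko M (2019) Planning in
entropy-regularized Markov decision processes and games. \emph{Advances in
Neural Information Processing Systems} 32.
\bibitem[Hoeffding(1963)]{hoeffding1963}
Hoeffding W (1963) Probability inequalities for sums of bounded random
variables. \emph{Journal of the American Statistical Association}
58(301):13--30.
\bibitem[Ma(2026)]{ma2026}
Ma Z (2026) Last-iterate convergence of policy dynamics in zero-sum networked
separable Markov games. arXiv:2609.08823.
\bibitem[Mei et~al.(2020)]{mei2020}
Mei J, Xiao C, Szepesv\'ari C, Schuurmans D (2020) On the global convergence
rates of softmax policy gradient methods. \emph{International Conference on
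Machine Learning}. arXiv:2005.06392.
\bibitem[Nachum et~al.(2017)]{nachum2017}
Nachum O, Norouzi M, Xu K, Schuurmans D (2017) Bridging the gap between value
and policy based reinforcement learning. \emph{Advances in Neural Information
Processing Systems} 30.
\bibitem[Ng et~al.(1999)]{ng1999}
Ng AY, Harada D, Russell S (1999) Policy invariance under reward
transformations: Theory and application to reward shaping. \emph{International
Conference on Machine Learning}.
\bibitem[Ota et~al.(2026)]{ota2026}
Ota K, Osa T, Omura M, Harada T (2026) Revisiting regularized policy
optimization for stable and efficient reinforcement learning in two-player
games. arXiv:2602.10894.
\bibitem[Puterman(1994)]{puterman1994}
Puterman ML (1994) \emph{Markov Decision Processes: Discrete Stochastic Dynamic
Programming} (Wiley, New York).
\bibitem[Wang et~al.(2026)]{wang2026}
Wang Z, Li H, Chen N, Song J (2026) Reinforcement learning for online resource
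allocation against an adaptive adversary. arXiv:2611.39876.
\bibitem[Wen et~al.(2026)]{wen2026}
Wen Q, Liu S, Zhou Z, Zeng X, Su N (2026) How wrong can a good predictor be?
Diverging updates with vanishing predictive KL. arXiv:2609.11132.
\end{thebibliography}

\clearpage
\setcounter{section}{0}\renewcommand{\thesection}{EC.\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{EC.\arabic{equation}}
\begin{center}\Large\bfseries Electronic Companion\end{center}

\section{Analysis of the Learning Dynamics}\label{app:proof}
The span of a vector is $\spn(y)=\max_cy(c)-\min_cy(c)$. We write $y\equiv y'$
when $y-y'$ is a constant vector. The span is a seminorm that takes equal values
on equivalent vectors, and a centered $y$ satisfies
$\|y\|_\infty\le\spn(y)\le2\|y\|_\infty$.

\subsection{The saddle point and the critic}
Starting from $V^\star_{H+1}=0$, define backward in $h$
\[
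U_h=r_h+P_hV^\star_{h+1},\qquad
Z_h(s,b)=\sum_ae^{U_h(s,a,b)/\alpha},\qquad
V^\star_h(s)=-\alpha\log\sum_b\frac1{Z_h(s,b)},
\]
where $P_hV(X)=\sum_{s'}P_h(s'\mid X)V(s')$. Then
$\mu^\star_h=e^{U_h/\alpha}/Z_h$ and $\nu^\star_h=e^{V^\star_h/\alpha}/Z_h$ are
positive probability vectors in $a$ and $b$, respectively. Let $z^\star$ be
their centered logits. Taking the logarithm of their ratio gives
\begin{equation}\label{eq:consistency}
r_h=V^\star_h-P_hV^\star_{h+1}+\alpha\log\mu^\star_h-\alpha\log\nu^\star_h.
\end{equation}
For a decision $x$ of level $n$ in period $h$, let $\E_z[\,\cdot\mid x,c]$
denote conditioning on $x_n=x$ and $c_n=c$, and put
\[
q^z_x(c)=\E_z[Q^z_h(X_h)\mid x,c],\qquad
D^z(x)=\KL(\pi^z_x\,\|\,\pi^{z^\star}_x).
\]
For either player, $\Pi q^{z_t}_x$ is the direction \eqref{eq:directions}
computed from the exact critic.

\begin{lemma}[Critic identity]\label{lem:critic}
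For every $z$ and every decision $x$ of level $n$,
\begin{align}
\frac{(-1)^n}{\alpha}\,q^z_x
&\equiv-(z_x-z^\star_x)-\sum_{m<n}(-1)^{n-m}\,\E_z[D^z(x_m)\mid x,\cdot\,],
\label{eq:critic}\\
J_\alpha(z)&=J_\alpha(z^\star)-\alpha\sum_{m<2H}(-1)^m\,\E_z[D^z(x_m)].
\label{eq:return}
\end{align}
Moreover, $z^\star$ is the unique saddle point of $J_\alpha$.
\end{lemma}

\begin{proof}
Let $L_m=\log\pi^z_{x_m}(c_m)-\log\pi^{z^\star}_{x_m}(c_m)$. Given the path up
to $x_m$, its mean is $D^z(x_m)$. By \eqref{eq:consistency},
\[
\widetilde r^{\,z}_\ell(X_\ell)
=V^\star_\ell(s_\ell)-P_\ell V^\star_{\ell+1}(X_\ell)
-\alpha L_{2(H-\ell)}+\alpha L_{2(H-\ell)+1}.
\]
Sum over $\ell\ge h$ and condition on $X_h$. The values telescope, leaving
\begin{equation}\label{eq:telescope}
Q^z_h(X_h)=V^\star_h(s_h)-\alpha\sum_{m\le2(H-h)+1}(-1)^m\,\E_z[L_m\mid X_h].
\end{equation}
Now condition on $(x_n,c_n)=(x,c)$, noting that $(x_n,c_n)$ is a function of
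$X_h$. For $m<n$ we may replace $L_m$ by $D^z(x_m)$. As a vector in $c$, $L_n$
is equivalent to $z_x-z^\star_x$. The remaining terms, $V^\star_h(s_h)$ and (for
even $n$) $L_{n+1}$, are fixed by $x$. This proves \eqref{eq:critic}. Taking the
expectation of \eqref{eq:telescope} at $h=1$, for $z$ and for $z^\star$, proves
\eqref{eq:return}.

By \eqref{eq:return},
$J_\alpha(\theta,\phi^\star)\le J_\alpha(z^\star)\le J_\alpha(\theta^\star,\phi)$,
so $z^\star$ is a saddle point. Since every decision has positive probability,
both inequalities are equalities only if $(\theta,\phi)=z^\star$. Any saddle
point $(\theta,\phi)$ has
$J_\alpha(\theta^\star,\phi)\le J_\alpha(\theta,\phi)\le J_\alpha(\theta,\phi^\star)$,
which forces these equalities.
\end{proof}

\subsection{A truncated divergence bound}
Hoeffding's lemma states that a random variable $g$ with values in $[0,v]$
satisfies $\log\E e^g-\E g\le v^2/8$ \citep{hoeffding1963}.

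\begin{lemma}[Truncation]\label{lem:kl}
If $u,v\ge0$ and $\spn(y-y')\le v+u$, then
\[
\KL\big(\softmax(y)\,\|\,\softmax(y')\big)\le v^2/8+u.
\]
\end{lemma}

\begin{proof}
With $p=\softmax(y)$ and $f=y'-y$, the divergence equals
$\log\E_pe^f-\E_pf$. Adding a constant to $f$ does not change it, so assume
$0\le f\le v+u$. Then $g=\min\{f,v\}$ takes values in $[0,v]$ and satisfies
$g\le f\le g+u$. The divergence is therefore at most
$u+\log\E_pe^g-\E_pg\le u+v^2/8$.
\end{proof}

\subsection{Global convergence}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an outcome in the accuracy event, and put $\beta=\est/\alpha\le1/(2H)$.

\emph{One epoch.}
Let $t<T$ and let $x$ have level $n$. Set $\gamma=\alpha\lambda$ for even $n$
and $\gamma=\alpha K\eta$ for odd $n$. Up to a constant vector, each estimated
direction used at $x$ in epoch $t$ is entrywise within
$\varepsilon_Q+\varepsilon_{\rm act}$ of $q^{z_t}_x$. So is the average of the
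$K$ request directions. Hence \eqref{eq:algorithm} gives
$z_{t+1,x}\equiv z_{t,x}+\gamma\{(-1)^nq^{z_t}_x/\alpha+e\}$ for some vector $e$
with $\spn(e)\le2\beta$. By \eqref{eq:critic},
\begin{equation}\label{eq:error}
z_{t+1,x}-z^\star_x\equiv(1-\gamma)(z_{t,x}-z^\star_x)
+\gamma\Big\{e-\sum_{m<n}(-1)^{n-m}\,\E_{z_t}[D^{z_t}(x_m)\mid x,\cdot\,]\Big\}.
\end{equation}

\emph{The induction.}
With $u_t=2\rate^{\,t}E_0$, we claim that
\begin{equation}\label{eq:claim}
\spn(z_{t,x}-z^\star_x)\le4\beta+3^nu_t
\qquad\text{for every $n$ and every $x$ of level $n$.}
\end{equation}
This is clear for $t=0$. If it holds at $t$, Lemma~\ref{lem:kl} with $v=4\beta$
gives $0\le D^{z_t}\le2\beta^2+3^mu_t$ throughout level $m$. Conditional
expectations stay in this interval. Since $n\beta\le1$, the vector in braces in
\eqref{eq:error} thus has span at most
\[
2\beta+\sum_{m<n}(2\beta^2+3^mu_t)\le4\beta+\tfrac12\,3^nu_t.
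\]
Using $0\le\gamma\le1$, we obtain
\begin{equation}\label{eq:step}
\spn(z_{t+1,x}-z^\star_x)\le4\beta+(1-\gamma/2)\,3^nu_t.
\end{equation}
As $1-\gamma/2\le\rate$, this is \eqref{eq:claim} at $t+1$.

The logits are centered and $2\cdot3^n\le9^H$, so \eqref{eq:claim} gives
\eqref{eq:main} and the bound on $\limsup_tE_t$. The derivation of
\eqref{eq:step} also applies to $\phi_{t,k}$, with $\gamma=\alpha k\eta$. All
generated logits therefore lie within $4\beta+9^HE_0$ of their saddle values.

\emph{The gaps.}
Lemma~\ref{lem:kl} with $v=2E_t$ and $u=0$ gives $D^{z_t}\le E_t^2/2$ at every
decision. In \eqref{eq:return}, the $H$ odd levels raise the return and the $H$
even levels lower it. At even levels the function $D^z$ depends on $\theta$
alone. Hence, for every $\phi'$,
\[
J_\alpha(\theta_t,\phi')\ge V^\star_\alpha-\frac{\alpha H}2E_t^2,
\qquad J_\alpha(z_t)\le V^\star_\alpha+\frac{\alpha H}2E_t^2.
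\]
Taking the infimum over $\phi'$ yields \eqref{eq:gaps}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:original}]
If every decision has a single choice, then $E_t=0$. Otherwise
$B_0\ge2\log2>1$, so $C_0\ge9^{2H-1}\ge9^H$.
\end{proof}

\section{A Lower Bound on the Prefactor}
\begin{proof}[Proof of Proposition~\ref{prop:lower}]
The firm holds one unit and accepts or rejects a single request type in each
period. For a large number $M$, the fares are $f_h=(H-h)M$ for $h<H$ and
$f_H=HM$. Take $\alpha=\lambda=\eta=K=1$ and exact estimates, so that
$\rate=1/2$.

Let $\omega_h(t)$ be the log-odds of accepting in period $h$ under $z_t$ when
the unit is unsold. The centered logits are $\pm\omega_h(t)/2$. Let $W_h(t)$ be
the regularized value of entering period $h$ with the unit, which is $O(M)$ as
$M\to\infty$. The update reads
\[
\omega_h(t+1)=f_h-W_{h+1}(t),\qquad W_{H+1}=0.
\]
At the saddle point, $\omega^\star_H=HM$ and
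$\omega^\star_1=f_1-\log(1+\sum_{h\ge2}e^{f_h})\le-M$.

Start at the saddle point, except that $\omega_H(0)=-M$. Then $E_0=(H+1)M/2$
and $W_H(0)=o(M)$, so $\omega_{H-1}(1)=M+o(M)$. If $\omega_h(t)=M+o(M)$ for some
$1<h<H$, the acceptance probability in period $h$ tends to one. It follows that
$W_h(t)=f_h+o(M)$ and $\omega_{h-1}(t+1)=M+o(M)$. By induction,
$\omega_1(H-1)=M+o(M)$, and so $E_{H-1}\ge M+o(M)$. Letting $M\to\infty$ in
$E_{H-1}\le C(H)\,2^{-(H-1)}E_0$ gives $C(H)\ge2^H/(H+1)$.
\end{proof}

\end{document}
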